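# Public Debt Management with Fiscal Spillovers: Open-Loop Equilibrium and a Spectral Threshold for Self-Defeating Austerity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ governments that steer their debt-to-GDP ratios by bounded primary surpluses, as in the model of Brachetta and Ceci, when a surplus slows growth abroad as well as at home. The fiscal multipliers form a constant, nonnegative, irreducible matrix $A$ with diagonal entries below one. The noise is nondegenerate and the macroeconomic factor is ergodic. For costs that are strictly convex in log-debt and meet growth and coercivity conditions, we prove that the infinite-horizon game has exactly one open-loop Nash equilibrium, with no smallness condition on the spillovers. It keeps log-debts bounded in probability if and only if the spectral radius of $A$ is below one and the surpluses that offset the average drift lie strictly within the fiscal margins. If such surpluses exist but the radius exceeds one, debt explodes with positive probability. For all but countably many levels of interest rates, the growth rates of debt converge almost surely, and we identify every possible limit. For the quadratic smoothing cost of Brachetta and Ceci, we prove existence and the same criterion for every open-loop equilibrium. For that cost the spectral threshold also holds for closed-loop equilibria, when discount rates are large and the offsetting surpluses are unique and interior.

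***Keywords:*** Stochastic differential games; government debt management; fiscal spillovers; uniqueness of Nash equilibrium; monotone systems.

***JEL Classification codes:*** C61, C73, E62, F42, H63.

## 1. Introduction

Stochastic control models of public debt, such as [5, 11], usually take economic growth as given. Brachetta and Ceci [4] let it respond to fiscal policy. In their linear specification a surplus $u$ lowers the growth rate by $\alpha u$, and the optimal policy depends on the position of $\alpha$ relative to one. When $\alpha<1$, their smoothing rule prescribes the maximum surplus above a debt threshold and the maximum deficit below it. When $\alpha>1$ the rule is reversed. Ceci and Semerari [6] find the same dividing line in a debt reduction problem. A single government is therefore not trapped by a large multiplier, because it can change direction.

Much of the debate on self-defeating austerity concerns several countries. Fiscal policy moves the output of trading partners [1], and Holland and Portes [18] argued that simultaneous consolidation in Europe raised debt ratios. Each government chooses its direction from its own multiplier, while the outcome depends on all the multipliers. What then replaces the condition $\alpha<1$? And if rational governments fall into an austerity spiral, could they have coordinated on a better equilibrium?

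We answer these questions for a constant, nonnegative, irreducible matrix $A$ of multipliers with $A_{ii}<1$, under nondegenerate noise and an ergodic factor. Our costs obey a growth condition and are of two kinds. Class (C) consists of coercive costs that are strictly convex in log-debt, with a convex cost of intervention. Class (Q) is the quadratic smoothing cost of [4]. Write $\rho(A)$ for the spectral radius.

1. An open-loop Nash equilibrium exists. In class (C) it is **unique** (Theorems 5.1 and 5.2). For the squared distance of log-debt from a target, this holds for spillovers of any size and all positive discount rates.
2. In both classes, an open-loop equilibrium keeps log-debts bounded in probability **if and only if** $\rho(A)<1$ and the surpluses offsetting the average drift are interior to the margins. If they are interior and $\rho(A)>1$, debt explodes with positive probability (Theorem 6.1). A coordinated rule would stabilize it, provided $1$ is not an eigenvalue of $A$.
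3. In class (C), for all but countably many levels of interest rates, the growth rates of debt converge almost surely. The possible limits are exactly those given by the attracting solutions of a finite complementarity problem (Theorem 6.2).
4. In class (Q), with unique interior offsetting surpluses and large discount rates, the threshold $\rho(A)=1$ also governs every closed-loop equilibrium (Theorem 6.3).

Thus in class (C) the spiral occurs in the only open-loop equilibrium of the game.

The debt game of [7] is played by two institutions of one country. For bang-bang games and submodular follower games, [15] and [9] prove existence of equilibria. Uniqueness by nondegenerate noise is known for Lipschitz forward-backward systems on a finite horizon [8]. Our horizon is infinite and our feedbacks may be discontinuous.

Our uniqueness proof builds on the translation argument of Frankel and Pauzner [12], who treat a continuum of negligible agents choosing between two actions. Here every player is large and controls a state of its own, so we order cumulative surpluses rather than states. A spectral radius characterizes Pareto efficiency in the static network model of [10], and the stable half of our criterion parallels the condition of [16] for reflected Brownian motion. The third result adapts Hirsch's idea of generic convergence for cooperative systems [17]; see [2] for smooth stochastic approximations. To our knowledge, results 1–4 are new.

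Section 2 presents the model and Section 3 the game. Section 4 studies the marginal cost of debt, and Section 5 proves existence and uniqueness. Section 6 treats the long run. Section 7 works out two examples.

## 2. Model formulation

We work on the canonical space of a correlated Brownian motion $(W^1,\dots,W^N,W^Z)$, with its completed filtration $(\mathcal F_t)$. The factor solves
$$dZ_t=b_Z(Z_t)\,dt+\sigma_Z(Z_t)\,dW^Z_t,\qquad Z_0=z. \tag{2.1}$$
Country $i$ chooses a surplus-to-debt ratio $u^i_t\in[-a_i,b_i]$, where $a_i,b_i>0$. Let $\mathbb U$ be the product of these intervals. The growth rate of country $i$ is $g_i(Z_t)-\sum_jA_{ij}u^j_t$, and its debt ratio follows
$$dX^i_t=X^i_t\Big[\Big(r_i(Z_t)-g_i(Z_t)+\sum_jA_{ij}u^j_t-u^i_t\Big)dt+\sigma_i\,dW^i_t\Big]. \tag{2.2}$$
For $N=1$ this is the constant-multiplier model of [4, Example 2.1].

**Assumption 2.1.**

- $A$ is constant, nonnegative and irreducible, and $d_i:=1-A_{ii}>0$. (Irreducibility is void for $N=1$.)
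- $r_i$ and $g_i$ are bounded and continuous, $\sigma_i>0$, and the correlation matrix of the $N+1$ Brownian motions is nonsingular.
- $b_Z$ and $\sigma_Z$ are Lipschitz, $\sigma_Z$ is bounded and bounded away from zero, and $Z$ has an invariant probability $\pi$.

From any starting point, $Z$ then obeys the ergodic theorem and its law converges to $\pi$ in total variation; see [19, Chapter 4].

**Notation.** Inequalities and limits of vectors are componentwise. We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for its operator norm, and $\mathbf 1=(1,\dots,1)$. Put
$$R=\mathrm{Id}-A,\qquad \mu_i=r_i-g_i-\tfrac12\sigma_i^2,\qquad \bar\mu=\int\mu\,d\pi,\qquad D=\sup_{z,\;v\in\mathbb U}|\mu(z)-Rv|.$$
Let $B^i=\sigma_iW^i$. We can write $B=\vartheta W^Z+B^\perp$, where $B^\perp$ is a nondegenerate Brownian motion independent of $W^Z$. With $Y^i=\log X^i$, $Y_0=y$ and $S_t=\int_0^tu_s\,ds$, equation (2.2) becomes
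$$Y_t=y+\bar\mu t+\zeta_t-RS_t,\qquad \zeta_t=\int_0^t(\mu(Z_s)-\bar\mu)\,ds+B_t. \tag{2.3}$$

**Definition 2.1.** A profile $u=(u^1,\dots,u^N)$ is *stabilizing* if $\{Y_t\}_{t\ge0}$ is bounded in probability. It is *responsive* if for some constant $K$, $dt\otimes d\mathbb P$-a.e.,
$$u^i_t=b_i\ \text{ when }Y^i_t>K,\qquad u^i_t=-a_i\ \text{ when }Y^i_t<-K. \tag{2.4}$$

For instance, the profile in which every country follows the threshold rule of [4, Remark 7.1] is responsive.

## 3. Problem formulation

A policy of country $i$ is *admissible* if it is progressively measurable with values in $[-a_i,b_i]$. Country $i$ minimizes
$$J_i(u)=\mathbb E\int_0^\infty e^{-\lambda_it}\big[f_i(X^i_t,Z_t)+k_i(u^i_t)\big]dt .$$

**Definition 3.1.** An *equilibrium* is an admissible profile at which no country can lower its cost by changing its own process, the other processes being held fixed. This is the open-loop Nash equilibrium.

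**Assumption 3.1.** Each $k_i$ is convex and Lipschitz. The functions $f_i$ and $\psi_i(y_i,z):=\partial_{y_i}f_i(e^{y_i},z)$ are continuous, and for some $C,m_i>0$,
$$|f_i(e^{y_i},z)|+|\psi_i(y_i,z)|\le Ce^{m_i|y_i|},\qquad \lambda_i>m_iD+\tfrac12m_i^2\sigma_i^2 .$$
Moreover, one of the following holds for all countries.

- **(C)** The derivative $\partial_{y_i}\psi_i$ is bounded below by a positive constant on each strip $[-M,M]\times\mathbb R$. For some $y_0>0$, with one-sided derivatives of $k_i$,
$$d_i\inf_z\psi_i(y_0,z)>\lambda_ik_i'(b_i),\qquad d_i\sup_z\psi_i(-y_0,z)<\lambda_ik_i'(-a_i).$$
- **(Q)** $f_i(x,z)=(x-\bar x_i)^2$ with $\bar x_i>0$, and $k_i=0$.

Assumptions 2.1 and 3.1 are in force throughout.

**Example 3.1.** Class (C) contains $f_i=(\log x-\log\bar x_i(z))^2$, with $\log\bar x_i$ bounded and continuous, for every $k_i$ as above and every $\lambda_i>0$. It also contains the debt reduction cost $C_i(z)x^m$ of [4] combined with $k_i(u)=c_iu$, $c_i>0$. Here $C_i$ must be continuous and lie between positive constants, and $\lambda_i$ must obey the bound above.

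The estimate
$$\mathbb E\big[e^{m|Y^i_{t+s}|}\mid\mathcal F_t\big]\le2e^{m|Y^i_t|}e^{(mD+m^2\sigma_i^2/2)s}\qquad(m>0) \tag{3.1}$$
shows that all costs are finite. It also justifies the uses of dominated convergence and Fubini's theorem below.

## 4. Properties of the marginal cost of debt

For an admissible profile define
$$P^i_t=\mathbb E\Big[\int_t^\infty e^{-\lambda_i(s-t)}\psi_i(Y^i_s,Z_s)\,ds\,\Big|\,\mathcal F_t\Big],\qquad \mathcal M_i(p)=\operatorname*{argmax}_{v\in[-a_i,b_i]}\{d_ipv-k_i(v)\}.$$
The process $P^i$ has a continuous version, since the filtration is Brownian. The map $\mathcal M_i$ is interval-valued and upper semicontinuous. If $p<p'$, then $\max\mathcal M_i(p)\le\min\mathcal M_i(p')$. In particular, $\mathcal M_i(p)$ is a singleton for all but countably many $p$.

**Proposition 4.1.** *A profile is an equilibrium if and only if, for every $i$,*
$$u^i_t\in\mathcal M_i(P^i_t)\qquad dt\otimes d\mathbb P\text{-a.e.} \tag{4.1}$$

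*Proof.* A deviation $\tilde u^i$ changes $Y^i$ by $-d_i(\tilde S^i-S^i)$. Put
$$\Lambda=\mathbb E\int_0^\infty e^{-\lambda_it}\big[k_i(\tilde u^i_t)-k_i(u^i_t)-d_iP^i_t(\tilde u^i_t-u^i_t)\big]dt .$$
By Fubini's theorem and the convexity of $k_i$, the right derivative of $J_i$ along $u^i+\epsilon(\tilde u^i-u^i)$ at $\epsilon=0$ is at most $\Lambda$. Hence $\Lambda\ge0$ at an equilibrium. Taking $\tilde u^i=\min\mathcal M_i(P^i)$ gives (4.1).

Conversely, assume (4.1). Under (C), convexity shows that a deviation raises the cost by at least $\Lambda\ge0$. Under (Q), write $\tilde X^i=X^iL$ with $L=e^{-d_i(\tilde S^i-S^i)}$. Convexity in $x$ gives
$$f_i(\tilde X^i_t)-f_i(X^i_t)\ge\psi_i(Y^i_t)(L_t-1)=-d_i\psi_i(Y^i_t)\int_0^tL_s(\tilde u^i_s-u^i_s)\,ds .$$
For $s\le t$, the product $X^i_tL_s$ is the debt ratio of an admissible policy, so (3.1) again permits Fubini's theorem. The cost rises by at least $-d_i\mathbb E\int_0^\infty e^{-\lambda_is}L_sP^i_s(\tilde u^i_s-u^i_s)\,ds\ge0$. ∎

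**Remark 4.1.** Condition (4.1) is preserved by conditioning. Fix $t$ and freeze the Brownian path up to $t$. For almost every such path, the continuation of an equilibrium is an equilibrium from $(Y_t,Z_t)$, with initial marginal cost $P_t$.

**Proposition 4.2.** *Every equilibrium is responsive, with a constant $K$ independent of the equilibrium and of the initial state.*

*Proof.* Under (C), the function $\underline\psi_i=\inf_z\psi_i(\cdot,z)$ is nondecreasing. Hence $P^i_t\ge\Psi(Y^i_t)$, where
$$\Psi(y_i)=\int_0^\infty e^{-\lambda_is}\,\mathbb E\,\underline\psi_i(y_i-Ds+B^i_s)\,ds .$$
By monotone convergence, $d_i\Psi(y_i)>k_i'(b_i)$ for large $y_i$, and then (4.1) forces $u^i=b_i$. Very negative $y_i$ is symmetric.

Under (Q), $P^i_t=2X^i_t(X^i_t\Theta_2-\bar x_i\Theta_1)$, where $\Theta_n=\mathbb E[\int_0^\infty e^{-\lambda_is}(X^i_{t+s}/X^i_t)^n ds\mid\mathcal F_t]$. Both $\Theta_n$ lie between positive constants. So $P^i_t$ is positive for large $X^i_t$ and negative for small $X^i_t$. ∎

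Put $I^i=Y^i+d_iS^i$. This is the log-debt that country $i$ would have without its own interventions. In what follows, primes refer to a second game with the same costs, factor and noise, but possibly another initial debt and another drift function $\mu'$. Both games satisfy our assumptions, and $K$ is valid for both.

**Proposition 4.3.** *Assume (C). Let $u,u'$ be equilibria such that $I'^i_t\ge I^i_t+c$ for all $t$, where $c\ge0$. Then $P'^i_0\ge P^i_0$, strictly if $c>0$. If $c>0$ and $|Y^i_0|\le K$, then*
$$P'^i_0\ge P^i_0+\kappa(c),$$
*where $\kappa(c)>0$ does not depend on the equilibria or the initial states.*

*Proof.* Let $t_c=c/(2a_i+2b_i)$ and $\tau=\inf\{t\ge t_c:P'^i_t\ge P^i_t\}$. On $[0,t_c]$ we have $S'^i-S^i\le c/2$. On $[t_c,\tau)$, condition (4.1) gives $u'^i\le u^i$. Since $d_i\le1$, it follows that $Y'^i\ge Y^i+c/2$ on $[0,\tau)$. Optional sampling gives
$$P'^i_0-P^i_0\ge\mathbb E\int_0^\tau e^{-\lambda_it}\big[\psi_i(Y'^i_t,Z_t)-\psi_i(Y^i_t,Z_t)\big]dt\ge\mathbb E\int_0^{t_c}e^{-\lambda_it}\big[\psi_i(Y^i_t+\tfrac c2,Z_t)-\psi_i(Y^i_t,Z_t)\big]dt .$$
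This proves the first claim. For the second, restrict the expectation to $\{\sup_{t\le t_c}|B^i_t|\le1\}$. There $|Y^i|\le K+Dt_c+1$, and (C) bounds the integrand from below. ∎

## 5. Characterization of the equilibrium

We use the following standard facts.

- **(F1)** An SDE with bounded Borel drift and a bounded, Lipschitz, uniformly nondegenerate diffusion matrix has a pathwise unique strong solution [22].
- **(F2)** An Itô process in $\mathbb R^n$ with locally bounded drift and such a diffusion matrix spends zero time in Lebesgue-null sets. Itô's formula holds for functions in $W^{2,q}_{\rm loc}$, $q>n$ [20, Chapter 2].
- **(F3)** Consider a uniformly elliptic operator on a ball, with continuous leading coefficients, bounded lower-order coefficients and nonpositive zeroth-order coefficient. The Dirichlet problem with $L^q$ right-hand side and zero boundary data is solvable in $W^{2,q}$. Interior $W^{2,q}$ norms of solutions are bounded in terms of the $L^q$ norms of the solution and the right-hand side [13, Theorems 9.15 and 9.11].

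Let $\Phi$ be the set of Borel maps $\phi:\mathbb R^{N+1}\to\mathbb U$, modulo null sets. By (F1) and localization in $z$, the feedback $u_t=\phi(Y_t,Z_t)$ defines a unique admissible profile. The resulting process $(Y,Z)$ is Markov; call its generator $\mathcal L^\phi$. Its marginal costs are $P_t=p^\phi(Y_t,Z_t)$ for a function satisfying $|p^\phi_i(y,z)|\le Ce^{m_i|y_i|}$, uniformly in $\phi$.

**Theorem 5.1.** *Under (C) or (Q), there is $\phi\in\Phi$ that generates an equilibrium from every initial state. The function $p=p^\phi$ is continuous, and $\mathcal M_i(p_i)=\{\phi_i\}$ almost everywhere.*

*Proof.* We use a fixed point in the weak topology of feedbacks, as in [3]. Fix $q>N+1$. For $\phi\in\Phi$, solve
$$\lambda_ip_i=\mathcal L^\phi p_i+\psi_i \tag{5.1}$$
on increasing balls, with zero boundary data. By (F2) the solutions are the stopped versions of $p^\phi_i$, and they converge to it. By (F3), $p^\phi_i$ solves (5.1) and is bounded in $W^{2,q}_{\rm loc}$, uniformly in $\phi$.

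The set $\Phi$ is convex, compact and metrizable in the weak* topology. Let $\phi_n\to\phi$. Subsequences of $p^{\phi_n}$ converge weakly in $W^{2,q}_{\rm loc}$ and strongly in $C^1_{\rm loc}$. Any limit solves (5.1) and obeys the growth bound, so it equals $p^\phi$ by (F2) and (3.1). Hence $p^{\phi_n}\to p^\phi$ in $C^1_{\rm loc}$.

Associate with $\phi$ the nonempty convex set of all $\tilde\phi\in\Phi$ with $\tilde\phi_i\in\mathcal M_i(p^\phi_i)$ a.e. This correspondence has closed graph, by upper semicontinuity of $\mathcal M_i$ and Fatou's lemma. The Kakutani–Fan–Glicksberg theorem [14] gives a fixed point. By (F2) and Proposition 4.1, it generates equilibria.

On a level set $\{p_i=c\}$, the first and second derivatives of $p_i$ vanish a.e. Thus (5.1) gives $\psi_i=\lambda_ic$ a.e. on that set. The level sets of $\psi_i$ are null, so those of $p_i$ are null too. The last claim follows. ∎

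**Lemma 5.1.** *There is a constant $C_0$ such that*
$$|p_i(y,z)-p_i(\hat y,z)|\le C_0|y-\hat y|^{1/4}$$
*for all $z$, whenever $|y_i|\le K$ and $|y-\hat y|\le1$.*

*Proof.* Put $t=|y-\hat y|$. From either starting point, the Markov property and (3.1) give $p_i=e^{-\lambda_it}\mathbb E\,p_i(Y_t,Z_t)+O(t)$, and $p_i(Y_t,Z_t)$ has a uniformly bounded second moment.

By Girsanov's theorem applied to $B^\perp$ and Pinsker's inequality, removing the control changes the law of $(Y_t,Z_t)$ by $O(\sqrt t)$ in total variation. Without control, $Y_t$ contains the independent Gaussian term $B^\perp_t$. Replacing $y$ by $\hat y$ therefore changes the law by $O(|y-\hat y|/\sqrt t)=O(\sqrt t)$. The Cauchy–Schwarz inequality bounds the difference of the two expectations by $O(t^{1/4})$. ∎

**Theorem 5.2.** *Assume (C). From each initial state there is exactly one equilibrium, up to $dt\otimes d\mathbb P$-null sets. If $y\le y'$ and $\mu\le\mu'$, the corresponding equilibria satisfy $S_t\le S'_t$ for all $t$, almost surely.*

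*Proof.* Let $\mu\le\mu'$, and let $\phi',p'$ be given by Theorem 5.1 for $\mu'$. For $c>0$ consider the following statement.

> $G(c)$: Let $z\in\mathbb R$, $h\ge0$ and $y'\ge y-Rh+c\mathbf 1$. Let $u$ be any equilibrium for $\mu$ from $(y,z)$, and let $u'$ be generated by $\phi'$ from $(y',z)$. Then $H_t:=h+S'_t-S_t\ge0$ for all $t$.

The vector $h$ is a head start in cumulative surplus. Clearly $G(c)$ implies $G(\tilde c)$ for $\tilde c>c$. In the setting of $G(c)$, the dynamics give
$$Y'_t\ge Y_t-RH_t+c\mathbf 1. \tag{5.2}$$
If $G(c)$ holds, then $S'^j-S^j\ge-h_j$, and so
$$I'^i_t-I^i_t\ge c-(Rh)_i-\sum_{j\ne i}A_{ij}h_j=c-d_ih_i. \tag{5.3}$$

*Step 1: $G(c)$ holds for $c>2K+\|R\|$.* Let $\theta$ be the first time some component of $H$ reaches $-1$. If $t<\theta$ and $H^i_t<0$, then (5.2) gives $Y'^i_t-Y^i_t>2K$. Hence $Y'^i_t>K$ or $Y^i_t<-K$, and in either case $\dot H^i_t\ge0$ a.e. It follows that $H\ge0$ up to $\theta$, so $\theta=\infty$.

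*Step 2: $G(c)$ holds for every $c>0$.* Suppose $c^*:=\inf\{c>0:G(c)\text{ holds}\}$ is positive. Choose $\eta>0$ so small that $\eta_1=(2+\|R\|)\eta$ satisfies
$$\eta_1<\min(1,c^*),\qquad C_0\eta_1^{1/4}<\kappa(c^*).$$
We prove $G(c^*-\eta)$, which is a contradiction.

Take data as in $G(c^*-\eta)$, and let $\theta$ be the first time some component of $H$ reaches $-\eta$. As in Step 1, it suffices to show that $u^i_t\le u'^i_t$ a.e. on $\{t<\theta,\ H^i_t<0\}$. On this set (5.2) gives $Y'^i_t>Y^i_t$. By responsiveness, we may assume that both lie in $[-K,K]$.

Fix $t$, and on this event define
$$\hat h=H_t+\eta\mathbf 1,\qquad \hat y=Y'_t+2\eta\mathbf 1-\eta R\mathbf 1 .$$
Then $\hat h\ge0$, $\hat h_i<\eta$ and $|\hat y-Y'_t|\le\eta_1$. By (5.2),
$$\hat y\ge Y_t-R\hat h+(c^*+\eta)\mathbf 1 .$$
By Remark 4.1, we may apply $G(c^*+\eta)$ to the continuation of $u$ and the $\phi'$-equilibrium from $(\hat y,Z_t)$. The gap in (5.3) is then at least $c^*$. Proposition 4.3 and Lemma 5.1 give, almost surely,
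$$P^i_t\le p'_i(\hat y,Z_t)-\kappa(c^*)<p'_i(Y'_t,Z_t)=P'^i_t .$$
By (4.1) and Fubini's theorem, $u^i\le u'^i$ a.e. on the required set.

*Step 3: uniqueness.* Take $\mu'=\mu$, $\phi'=\phi$, $h=0$ and $y'=y+c\mathbf 1$. By (5.3) and Proposition 4.3, any equilibrium has $P_0\le p(y+c\mathbf 1,z)$. Letting $c\downarrow0$ gives $P_0\le p(y,z)$.

Our assumptions, including (C), are invariant under $(Y,u)\mapsto(-Y,-u)$, so the reverse inequality also holds. By Remark 4.1, $P_t=p(Y_t,Z_t)$ for every $t$. Theorem 5.1 and (F2) now give $u=\phi(Y,Z)$ a.e., and (F1) gives uniqueness.

*Step 4: comparison.* Let $S^{(n)}$ correspond to the equilibrium for $\mu'$ from $y'+\mathbf 1/n$. By Step 2, $S\le S^{(n+1)}\le S^{(n)}$. The limit is the integral of an admissible profile, to which the controls converge weakly.

The Nash inequalities pass to the limit. Indeed, the terms in $f_i$ converge by dominated convergence, and the term in $k_i$ is weakly lower semicontinuous. By Step 3 the limit is $S'$, so $S\le S'$. ∎

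**Corollary 5.1.** *Assume (C) and let $k_i$ be linear. Then country $i$ runs the maximum surplus above a threshold $\tilde x_i((X^j_t)_{j\ne i},Z_t)$ and the maximum deficit below it. The threshold is continuous, and nonincreasing in the debt ratio of each partner.*

*Proof.* If $y\le y'$, Theorem 5.2 gives $I'^i\ge I^i+y'_i-y_i$. By Proposition 4.3, the continuous function $p_i$ is nondecreasing in $y$ and strictly increasing in $y_i$. By the proof of Proposition 4.2, it crosses the level $k_i'/d_i$. ∎

**Remark 5.1.** Noise is essential. Remove it, and take $\mu=0$, $y=0$, $f_i=(\log x)^2$, $k_i=0$ and margins $[-1,1]$. Let all row sums of $A$ equal $\rho>1$. The constant profiles $u=0$, $\mathbf 1$ and $-\mathbf 1$ give $Y_t=(\rho-1)ut$. All three satisfy (4.1), so all three are equilibria.

## 6. The long-run behaviour of debt

### 6.1. The spectral threshold

**Lemma 6.1.** *Almost surely $\zeta_t/t\to0$. Moreover, for every $\eta>0$ and every admissible profile:*

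*(a) the variables $\Delta_t=\sup_{s\le t}\{|\zeta_t-\zeta_s|-\eta(t-s)\}$ are bounded in probability;*

*(b) there is $M$ such that, for every $x\in\mathbb R^N$,*
$$\mathbb P\big(|Y_1-x|\le M,\ \ |\zeta_{1+s}-\zeta_1|\le M+\eta s\ \text{ for all }s\ge0\big)>0 .$$

*Proof.* The first claim follows from the ergodic theorem.

For (a) we use Loynes' argument [21]. If $Z_0$ has law $\pi$, extend $\zeta$ to negative times with stationary increments. Then $\Delta_t$ is stochastically dominated by $\sup_{s\ge0}\{|\zeta_0-\zeta_{-s}|-\eta s\}$, which is finite. For a fixed $Z_0$, split the supremum at a time when the law of $Z$ is close to $\pi$ in total variation.

For (b), choose $M$ so that the bound on $\zeta$ and the inequality $|y+\vartheta W^Z_1|+D+1\le M$ hold together with probability above $1/2$. This event is independent of $B^\perp_1$. Intersect it with $\{|B^\perp_1-x|\le1\}$. ∎

For $v\in\mathbb U$ put $\gamma(v)=\bar\mu-Rv$. These are the growth rates of the debt ratios under average surpluses $v$. For $\eta>0$, call $v$

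- a *lower $\eta$-barrier* if, for every $i$, either $v_i=-a_i$ or $\gamma_i(v)\ge\eta$;
- an *upper $\eta$-barrier* if, for every $i$, either $v_i=b_i$ or $\gamma_i(v)\le-\eta$.

**Lemma 6.2.** *Let $u$ be responsive and let $v$ be a lower $\eta$-barrier.*

*(a) Consider a path satisfying (2.4) and $\zeta_t=o(t)$. If $S_t/t\ge v-\frac{\eta}{2\|R\|}\mathbf 1$ for arbitrarily large $t$, then $\liminf S_t/t\ge v$. The symmetric statement holds for upper barriers.*

*(b) If $v'\ge v$ is an upper $\eta$-barrier, then with positive probability*
$$v\le\liminf S_t/t\le\limsup S_t/t\le v'.$$

*Proof.* Write $Y_t=\bar\mu t-RS_t+e_t$. Let $\theta\ge0$, and suppose that
$$|e_t|+K+\|R\|\theta<\eta t\qquad\text{for all }t\ge t_0. \tag{6.1}$$
We claim that the inequality $S_t\ge vt-\theta\mathbf 1$, if true at $t_0$, persists.

Suppose it holds at some $t\ge t_0$, with equality in component $i$. If $v_i=-a_i$, that component can never fail. Otherwise, since $R$ is nonpositive off the diagonal,
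$$Y^i_t\ge\gamma_i(v)t-\|R\|\theta-|e_t|>K .$$
So $u^i=b_i\ge v_i$ near $t$. The inequality thus continues beyond $t$, which proves the claim.

For (a), take $t_0$ large and $\theta=\eta t_0/(2\|R\|)$.

For (b), use Lemma 6.1(b) with $x=t_0\gamma(v)$ and $t_0>(2M+K)/\eta$. For $t\ge t_0$ consider the shifted paths
$$Y_{1+t-t_0}\qquad\text{and}\qquad vt_0+S_{1+t-t_0}-S_1 .$$
They satisfy the same equation with $|e_t|\le2M+\eta(t-t_0)$, so (6.1) holds with $\theta=0$. Apply the claim and its mirror image. ∎

**Theorem 6.1.** *Let $u$ be responsive. In particular, $u$ may be any equilibrium under (C) or (Q).*

*(i) The profile is stabilizing if and only if $\rho(A)<1$ and $R^{-1}\bar\mu\in\operatorname{int}\mathbb U$.*

*(ii) Suppose $\rho(A)>1$ and $Ru^*=\bar\mu$ for some $u^*\in\operatorname{int}\mathbb U$. Let $\ell$ be the left Perron vector of $A$, with $\sum_i\ell_i=1$. Then from every initial state,*
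$$\mathbb P\Big(\liminf_{t\to\infty}\frac1t\sum_i\ell_i\log X^i_t>0\Big)>0. \tag{6.2}$$

*Proof. Part (ii).* Write $\rho=\rho(A)$, and let $w$ be a right Perron vector, which is strictly positive. For small $\epsilon>0$, the point $v=u^*+\epsilon w$ lies in $\mathbb U$. It is a lower barrier, because $\gamma(v)=\epsilon(\rho-1)w$. The corner $(b_1,\dots,b_N)$ is an upper barrier.

By Lemma 6.2(b), $\liminf S_t/t\ge u^*+\epsilon w$ with positive probability. Now (6.2) follows from
$$\frac{\ell\cdot Y_t}{t}=(\rho-1)\,\ell\cdot\Big(\frac{S_t}t-u^*\Big)+\frac{\ell\cdot(y+\zeta_t)}t. \tag{6.3}$$

*Sufficiency in (i).* Here $R^{-1}=\sum_{n\ge0}A^n\ge0$. Put $u^*=R^{-1}\bar\mu$, $w=R^{-1}\mathbf 1\ge\mathbf 1$, and
$$\eta=\min_i\frac{\min(b_i-u^*_i,\ u^*_i+a_i)}{w_i}>0 .$$
Fix $t$. For $s\le t$ define
$$V_s=R^{-1}(Y_s+\zeta_t-\zeta_s),\qquad \chi_s=\max_iV^i_s/w_i .$$
By (2.3), $V$ is Lipschitz with $\dot V_s=u^*-u_s$. If $i$ attains the maximum, then $(RV_s)_i\ge\chi_s(Rw)_i=\chi_s$. Therefore
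$$Y^i_s\ge\chi_s-\eta(t-s)-\Delta_t .$$
While $\chi_s-\eta(t-s)$ exceeds $K+\Delta_t$, every maximizing country plays $b_i$, so $\dot\chi_s\le-\eta$. Thus $\chi_s-\eta(t-s)$ cannot increase while it is above that level.

Also $\chi_0\le|y+\zeta_t|\le|y|+\Delta_t+\eta t$. Hence $\chi_t\le K+|y|+\Delta_t$. Together with the symmetric bound, this gives
$$|R^{-1}Y_t|\le|w|\,(K+|y|+\Delta_t). \tag{6.4}$$
Lemma 6.1(a) shows that $u$ is stabilizing.

*Necessity in (i).* Let $u$ be stabilizing. If $\xi^\top R=0$ with $\xi\ne0$, then $\xi\cdot Y_t$ is the sum of $\xi\cdot B^\perp_t$ and an independent variable, so it is not bounded in probability. Hence $R$ is invertible, and $\rho(A)\ne1$. By (2.3), $S_t/t\to u^*:=R^{-1}\bar\mu$ in probability, and therefore in mean.

Since $Y$ is bounded in probability and has bounded drift, the event that $Y^i<-K$ throughout $[t+1,t+2]$ has probability bounded below, uniformly in $t$. So $\limsup\mathbb ES^i_t/t<b_i$, which gives $u^*_i<b_i$. Likewise $u^*_i>-a_i$.

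Finally, if $\rho(A)>1$, the proof of (ii) would contradict $S_t/t\to u^*$. ∎

The instability in (ii) is not due to a lack of fiscal room.

**Proposition 6.1.** *Suppose $R$ is invertible and $R^{-1}\bar\mu\in\operatorname{int}\mathbb U$. Whatever the value of $\rho(A)$, the following rule is stabilizing: $u^i=b_i$ if $(R^{-1}Y)_i>0$, and $u^i=-a_i$ otherwise.*

*Proof.* The process $R^{-1}Y$ has the form (2.3), with matrix $\mathrm{Id}$, drift $R^{-1}\bar\mu$ and noise $R^{-1}\zeta$. The rule is responsive for this process, so the proof of (6.4) applies. ∎

### 6.2. All possible long-run outcomes

**Definition 6.1.** A *regime* is a point $v\in\mathbb U$ such that $v_i=b_i$ whenever $\gamma_i(v)>0$, and $v_i=-a_i$ whenever $\gamma_i(v)<0$. Let $J=\{i:-a_i<v_i<b_i\}$. The regime is *attracting* if $\gamma_i(v)\ne0$ for all $i\notin J$ and $\rho(A_{JJ})<1$. The last condition is void when $J$ is empty.

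There are at most $3^N$ attracting regimes, each found by solving a linear system. The regimes for an average drift $\nu$ are the fixed points of the order-preserving map $F^\nu$, where $F^\nu_i(v)$ is the projection of $(\nu_i+\sum_{j\ne i}A_{ij}v_j)/d_i$ onto $[-a_i,b_i]$.

**Lemma 6.3.** *Let $S\le S'$ be paths satisfying (2.3) and (2.4), with $\zeta_t=o(t)$ and average drifts $\bar\mu$ and $\bar\mu+\epsilon\mathbf 1$, where $\epsilon>0$. Then*
$$\limsup S_t/t\le\liminf S'_t/t .$$

*Proof.* By the Arzelà–Ascoli theorem, there are $t_n\to\infty$ such that $S_{t_nt}/t_n\to s(t)$ and $S'_{t_nt}/t_n\to s'(t)$ locally uniformly. Then $s\le s'$, and both start from $0$. Put $\mathsf y(t)=\bar\mu t-Rs(t)$. By (2.4),
$$\dot s_i=b_i\ \text{ where }\mathsf y_i>0,\qquad \dot s_i=-a_i\ \text{ where }\mathsf y_i<0. \tag{6.5}$$
The same holds for $s'$ with its own drift. For every $c>0$, the rescaled path $s^c(t)=s(ct)/c$ also satisfies (6.5).

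*We claim that $s^c\le s'$ for every $c>0$.* Suppose first that $s^c(t)\le s'(t)+\delta t\mathbf 1$ for all $t$, where $\delta\|R\|<\epsilon$. At any time with $s^c_i>s'_i$,
$$\mathsf y'_i-\mathsf y^c_i\ge(\epsilon-\delta\|R\|)\,t>0 .$$
So $\mathsf y'_i>0$ or $\mathsf y^c_i<0$, and in either case $\dot s^c_i\le\dot s'_i$. As both paths start from $0$, we get $s^c\le s'$.

Next, $|s^c(t)-s^{\tilde c}(t)|\le2t\,|\log(c/\tilde c)|\max_{v\in\mathbb U}|v|$. The inequality $s^c\le s'$ therefore spreads from $c=1$ to all $c>0$, in steps of fixed size in $\log c$. This proves the claim. It says that
$$v^-:=\sup_{t>0}\frac{s(t)}t\ \le\ v^+:=\inf_{t>0}\frac{s'(t)}t .$$

If $s_i(t)>F^{\bar\mu}_i(v^-)t$, then $F^{\bar\mu}_i(v^-)<b_i$. Hence $\mathsf y_i(t)<0$ and $\dot s_i(t)=-a_i$. So $s_i(t)$ can never rise above $F^{\bar\mu}_i(v^-)t$, which gives $v^-\le F^{\bar\mu}(v^-)$. Symmetrically, $v^+\ge F^{\bar\mu+\epsilon\mathbf 1}(v^+)$.

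Consequently $F^{\bar\mu+\epsilon\mathbf 1/2}$ maps the box $[v^-,v^+]$ into itself, and it has a fixed point $v$ there. This point is an upper $\epsilon/2$-barrier for $\bar\mu$ and a lower $\epsilon/2$-barrier for $\bar\mu+\epsilon\mathbf 1$. Since $s(1)\le v\le s'(1)$, Lemma 6.2(a) gives $\limsup S_t/t\le v\le\liminf S'_t/t$. ∎

**Theorem 6.2.** *Fix the initial state.*

*(i) For every responsive profile and every attracting regime $v$, we have $\mathbb P(S_t/t\to v)>0$.*

*(ii) Replace all interest rates $r_i$ by $r_i+\delta$, where $\delta$ ranges over an open interval on which Assumption 3.1 holds with (C). For all but countably many $\delta$, the unique equilibrium satisfies, almost surely,*
$$\frac{S_t}{t}\to v,\qquad \frac1t\log X^i_t\to\gamma_i(v),$$
*for a random attracting regime $v$. Here the regimes and $\gamma$ refer to the drift $\bar\mu+\delta\mathbf 1$.*

*Proof.* (i) Let $w=R_{JJ}^{-1}\mathbf 1$ on $J$ and $w=0$ elsewhere. For all small $\epsilon>0$, the points $v-\epsilon w$ and $v+\epsilon w$ are lower and upper $\epsilon$-barriers. By Lemma 6.2(b), with positive probability they enclose all limit points of $S_t/t$.

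Choose $c<1$ with $(1-c)|w|<c/(2\|R\|)$. On that event, Lemma 6.2(a) lets us replace $\epsilon$ by $c\epsilon$. Iterating gives $S_t/t\to v$.

(ii) Let $S^\delta$ correspond to the equilibrium with parameter $\delta$. For $\delta<\delta'$, Theorem 5.2 and Lemma 6.3 give
$$\limsup S^\delta_t/t\le\liminf S^{\delta'}_t/t\qquad\text{a.s.} \tag{6.6}$$
So the function $\delta\mapsto\mathbb E\sum_i\liminf S^{\delta,i}_t/t$ is nondecreasing. Discard its countably many discontinuities.

At a remaining $\delta$, take expectations in (6.6) and let $\delta'\downarrow\delta$. This shows that $v^\delta=\lim S^\delta_t/t$ exists almost surely. By (2.3), $Y_t/t\to\gamma(v^\delta)$. By (2.4), $v^\delta$ is a regime.

Take continuity points $\delta_n\downarrow\delta$. Monotonicity and convergence of the means give $h_n:=v^{\delta_n}-v^\delta\downarrow0$ almost surely. Let $J$ be the set of interior components of $v^\delta$. For large $n$ they are also interior for $v^{\delta_n}$, so $(Rh_n)_i=\delta_n-\delta$ for $i\in J$. Since $h_n\ge0$,
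$$(h_n)_J\ge A_{JJ}(h_n)_J+(\delta_n-\delta)\mathbf 1 .$$
This implies $\rho(A_{JJ})<1$.

It remains to exclude $\gamma_i=0$ for some $i\notin J$. Fix $J$ with $\rho(A_{JJ})<1$, and fix the endpoints taken by the other components. The equations $\gamma_J=0$ determine $v_J$ as a nondecreasing affine function of $\delta$. For $i\notin J$, $\gamma_i$ is then strictly increasing in $\delta$, so it vanishes at most once. There are finitely many such choices, and we discard finitely many more values of $\delta$. ∎

**Remark 6.1.** In [4] a policy is called sustainable if $e^{-\int_0^tr_i(Z_s)ds}X^i_t\to0$ almost surely. For parameters covered by Theorem 6.2(ii), country $i$ has this property if $\gamma_i(v)$ is below its average interest rate for every attracting regime. It fails if $\gamma_i(v)$ exceeds that rate for some attracting regime.

### 6.3. Closed-loop equilibria

Now let policies be progressively measurable functionals of the path of $(Y,Z)$. Each profile determines a unique law by Girsanov's theorem. A *closed-loop equilibrium* is a Nash equilibrium in these functionals, so that partners may react to a deviation.

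**Theorem 6.3.** *Assume (Q), with $R$ invertible and $R^{-1}\bar\mu\in\operatorname{int}\mathbb U$. Closed-loop equilibria exist. There is $\lambda_0$, depending on the other parameters, such that the following holds when all $\lambda_i\ge\lambda_0$. Every closed-loop equilibrium is stabilizing if $\rho(A)<1$, and satisfies (6.2) if $\rho(A)>1$.*

*Proof.* For existence, repeat the fixed point argument of Theorem 5.1 with $f_i$ in place of $\psi_i$, obtaining cost functions $\mathcal V^\phi_i$. Require $\tilde\phi_i$ to maximize $v\sum_jR_{ji}\partial_{y_j}\mathcal V^\phi_i$ over $v\in[-a_i,b_i]$. Convergence in $C^1_{\rm loc}$ gives the closed graph. At a fixed point, (F2) shows that every deviation costs at least $\mathcal V^\phi_i$.

Now take any closed-loop equilibrium. The constants below do not depend on it or on the discount rates. Fix $t$, condition on $\mathcal F_t$, and suppose that $x=X^i_t\ge2\bar x_i$. Let $\tilde{\mathbb E}$ refer to the deviation that plays $b_i$ from time $t$ on.

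Write $Y^i_{t+s}-Y^i_t=B^i_{t+s}-B^i_t+\Gamma_s$, where $|\Gamma_s|\le Ds$. Under either law, for $n=1,2$,
$$\mathbb E\,(X^i_{t+s}/x)^n=e^{n^2\sigma_i^2s/2}+n\,\mathbb E\,\Gamma_s+O(s^{3/2}e^{Cs}).$$
The two conditional laws of the path up to $t+s$ differ by $O(\sqrt s)$ in total variation, and the partners use the same functionals under both. Hence
$$\mathbb E\Gamma_s-\tilde{\mathbb E}\Gamma_s=d_i\,\mathbb E\int_t^{t+s}(b_i-u^i_\tau)\,d\tau+O(s^{3/2}).$$
Since $(x+\bar x_i)/|x-\bar x_i|\le3$, the deviation lowers the expected running cost at time $t+s$ by
$$2x(x-\bar x_i)\Big[d_i\,\mathbb E\int_t^{t+s}(b_i-u^i_\tau)\,d\tau+O(s^{3/2}e^{Cs})\Big].$$
The deviation may be made on any $\mathcal F_t$-event, so the discounted integral of this gain is almost surely nonpositive. For large $\lambda_i$ it follows that
$$\mathbb E\Big[\int_t^{t+1/\lambda_i}(b_i-u^i_\tau)\,d\tau\,\Big|\,\mathcal F_t\Big]\le C\lambda_i^{-3/2}\qquad\text{on }\{X^i_t\ge2\bar x_i\}.$$
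The same argument bounds the integral of $u^i+a_i$ on $\{X^i_t\le\bar x_i/2\}$.

Define $\hat u^i=b_i$ when $X^i>4\bar x_i$, $\hat u^i=-a_i$ when $X^i<\bar x_i/4$, and $\hat u^i=u^i$ otherwise. The conditional probability that $X^i$ changes by a factor of $2$ within time $1/\lambda_i$ is $O(1/\lambda_i)$. Therefore $\mathcal E_t=\|R\|\int_0^t|u_s-\hat u_s|\,ds$ satisfies
$$\mathbb E[\mathcal E_{n+1}-\mathcal E_n\mid\mathcal F_n]\le C\lambda_0^{-1/2}.$$
Equations (2.3) and (2.4) hold with $\hat u$, its integral $\hat S$, and the noise $\hat\zeta=\zeta+R(\hat S-S)$.

Given $\eta>0$, choose $\lambda_0$ with $C\lambda_0^{-1/2}\le\eta/4$. The Azuma–Hoeffding inequality gives, for some $c>0$,
$$\mathbb P\big(\mathcal E_{n+k}-\mathcal E_n>M+\eta k/2\mid\mathcal F_n\big)\le e^{-c(M+\eta k/4)^2/k}.$$
The sum over $k\ge1$ tends to $0$ as $M\to\infty$. Combined with Lemma 6.1(a) for $\eta/2$, this proves (a) for $\hat\zeta$ and $\eta$.

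Property (b) holds too. Given $\{|B^\perp_1-x|\le1\}$, the event in the proof of Lemma 6.1(b) for $\eta/2$ has probability above $1/2$. For large $M$, so does the event that $\mathcal E_{1+s}-\mathcal E_1\le M+\eta s/2$ for all $s$. The two events therefore overlap with positive probability.

If $\rho(A)<1$, use the $\eta$ of (6.4). If $\rho(A)>1$, take $\eta<\epsilon(\rho-1)\min_iw_i$ in the proof of Theorem 6.1(ii). On the event constructed there, $\limsup|\hat\zeta_t|/t\le\eta$, and (6.3) gives (6.2). ∎

## 7. Explicit outcomes in some cases of interest

### 7.1. A homogeneous union

Let $N\ge2$, $A_{ii}=\alpha<1$ and $A_{ij}=\beta/(N-1)>0$ for $i\ne j$. Then $\rho(A)=\alpha+\beta$. Let the margins be $[-U,U]$, and let $\bar\mu=\nu\mathbf 1$ with $|\nu|<|1-\alpha-\beta|\,U$.

Given $\sum_jv_j$, the equation $v_i=F^{\bar\mu}_i(v)$ has a unique solution, which is the same for all $i$. So every regime is symmetric.

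If $\alpha+\beta<1$, every equilibrium is stabilizing.

If $\alpha+\beta>1$, the attracting regimes are $U\mathbf 1$ and $-U\mathbf 1$. Under (C), and for all but countably many $\nu$, almost surely one of two things happens, each with positive probability:

- all countries eventually run the maximum surplus, and all debt ratios grow at the rate $\nu+(\alpha+\beta-1)U>0$;
- all countries eventually run the maximum deficit, and all debt ratios tend to zero.

If also $|\nu|<(1-\alpha)U$, each country would stabilize its debt were its partners to keep a zero primary balance.

### 7.2. Divergence of identical countries

Take four countries grouped in two pairs, with $\bar\mu=0$ and margins $[-1,1]$. Let $A_{ii}=1/2$, let $A_{ij}=4/5$ within a pair, and let $A_{ij}=1/20$ across pairs.

The point $v=(1,1,-1,-1)$ has $\gamma(v)=v/5$, so it is an attracting regime. By Theorem 6.2(i), in every equilibrium there is a positive probability that one pair's debt ratios explode under permanent austerity while the other pair's vanish. This holds even when all costs and initial debts are equal.

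## Conclusions

In the one-country model of [4], the comparison of the multiplier with one determines the direction of the optimal rule. With spillovers and own multipliers below one, every government tightens when its debt is high. Provided the margins can offset the average drift, the spectral radius of the multiplier matrix decides whether this behaviour stabilizes debt. For costs in class (C) the open-loop equilibrium is unique, so the instability cannot be avoided by selecting another open-loop equilibrium. Under the conditions of Proposition 6.1, a common rule based on spillover-adjusted debt avoids it.

We have not proved uniqueness for class (Q), nor shown that the exceptional set in Theorem 6.2 is finite. State-dependent multipliers, own multipliers above one, and closed-loop equilibria of patient governments also lie outside our results.
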